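# UNIVERSALLY CONSISTENT ESTIMATION OF A LOG-SPECTRAL DENSITY: STRONG MIXING IS ENOUGH, ERGODICITY IS NOT

Claude

*Autonomous unpublished manuscript*

*Abstract:* We study when the log-spectrum of a centered, strictly stationary time series with finite variance can be estimated consistently, in probability. If the series is strongly mixing, at any rate however slow, then linear wavelet smoothing of the log-periodogram is consistent in $L^1$ at every resolution that tends to infinity and is $o(n)$. For the same series, the logarithm of a regularized Bartlett estimator with a slowly growing lag window is consistent in every $L^s$, $s<\infty$. No smoothness or positivity of the spectrum, higher moments, or continuity of the marginal law is assumed. Both results have a counterpart for weaker dependence conditions. An estimator that is $L^2$-consistent for all finitely dependent series with positive spectra fails on some white noise that is a causal function of i.i.d. variables. For two-sided functions of i.i.d. variables the spectrum can be estimated in $L^1$, but the integral of its logarithm cannot. Under ergodicity alone the spectrum cannot be estimated even in measure.

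*Key words and phrases:* Ergodicity, log-periodogram, log-spectral density, strong mixing, universal consistency, wavelets.

## 1. Introduction

Spectra are usually displayed, smoothed and compared on a logarithmic scale. The logarithm stabilizes the variance of the periodogram, and its integral determines the error of the best linear predictor. It also makes estimation delicate, because a band of frequencies with almost no power can carry most of the error. In this paper we ask which assumptions on the dependence of a series allow its log-spectrum to be estimated at all.

Let $\{X_t,\ t\in\mathbb Z\}$ be real and strictly stationary, with $EX_0=0$ and $0<EX_0^2<\infty$. We write $\int$ for $(2\pi)^{-1}\int_0^{2\pi}\cdot\,d\omega$. The norms $\|\cdot\|_s$ and the measure $|A|$ of a set of frequencies have the same normalization. The spectral density $f$, when it exists, is defined by
$$R(h)=EX_tX_{t+h}=\int e^{ih\omega}f .$$
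By *white noise* we mean a series with $f\equiv1$. The log-spectrum is $g=\log f$, and $\sigma^2=\exp\int g$ is the variance of the one-step linear prediction error. The periodogram is
$$I_n(\omega)=\frac1n\Big|\sum_{t=1}^nX_te^{it\omega}\Big|^2 .$$

Many estimators of $g$ rest on the regression model of Wahba (1980),
$$\log I_n(\omega_\ell)+\gamma=g(\omega_\ell)+\varepsilon_\ell, \tag{1.1}$$
in which $\gamma$ is Euler's constant and the errors at the Fourier frequencies $\omega_\ell$ are independent centered logarithms of exponential variables. Moulin (1994) and Gao (1997) apply wavelet thresholding to (1.1). Pensky, Vidakovic and De Canditiis (2007) construct a Bayesian wavelet rule and obtain nearly optimal $L^2$ rates over Besov balls. They take the model as exact, noting that this is so only for circulant series. Our starting point is to ask what survives without that assumption.

For Gaussian series with smooth positive spectra, the regression view is supported by the asymptotic equivalence theorem of Golubev, Nussbaum and Zhou (2010). Adaptive estimators for Gaussian series are given by Comte (2001) and Bigot, Biscay Lirio, Loubes and Muñiz Alvarez (2009). Davis and Jones (1968) and Hannan and Nicholls (1977) estimate $\sigma^2$ from the average log-periodogram. Chen and Hannan (1980) and Faÿ, Moulines and Soulier (2002) treat nonlinear functions of the periodogram of a linear process, under conditions on the moments and the characteristic function of the innovations. For nonlinear series, the theory of spectral estimates uses summable cumulants (Brillinger (1981), Rosenblatt (1984)) or summable dependence coefficients (Liu and Wu (2010)).

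The closest earlier result is that of Peligrad and Wu (2010); see also Cohen and Conze (2013). For an ergodic series with finite variance whose remote past has no predictive value, they show that the Fourier transform is asymptotically normal at almost every frequency. This gives the limit law of $\log I_n(\omega)$. It does not control averages of $\log I_n$, since the periodogram of a sample may have narrow, very deep notches that the spectrum does not have.

In the negative direction, it is known that marginal densities and certain predictors cannot be estimated for all ergodic processes (Adams and Nobel (1998), Györfi, Morvai and Yakowitz (1998), Ryabko (2019)). We borrow the general plan of those constructions, in which an estimator is misled at a sequence of widely separated sample sizes. The lower bounds of Pötscher (2002) concern uniform consistency, and do not exclude consistency for each fixed process.

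We show that spurious notches cannot affect the logarithm under strong mixing, and that they defeat every estimator under weaker conditions. Table 1.1 gives the results for four nested classes, which are defined in Section 2.

**Table 1.1.** Existence of one estimator that is consistent in probability for every member of the class whose target lies in the space indicated.

| Class of series | $f$ in $L^1$ | $g$ in $L^1$ | $g$ in $L^s$, $1<s<\infty$ |
|---|---|---|---|
| $\mathcal M$: strongly mixing | yes | yes | yes |
| $\mathcal N$: causal and regular, no singular factor | yes | yes | no |
| $\mathcal R$: regular | yes | no | no |
| $\mathcal E$: ergodic, with a spectral density | no | no | no |

Each "no" remains true when the class is restricted to series whose spectral density is a strictly positive trigonometric polynomial. Smoothness of the spectrum is therefore no substitute for a dependence condition.

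## 2. Model

### 2.1. Classes of processes

The strong mixing coefficients are
$$\alpha(m)=\sup|P(A\cap B)-P(A)P(B)|,$$
where $A\in\sigma(X_t,\,t\le0)$ and $B\in\sigma(X_t,\,t\ge m)$. The class $\mathcal M$ consists of the series with $\alpha(m)\to0$. The class $\mathcal E$ consists of the ergodic series that have a spectral density.

To define the intermediate classes, let $T$ be an invertible ergodic transformation of a standard probability space. Put $U\xi=\xi\circ T$ and $X_t=U^tX_0$, and let $\mathcal F_t=T^{-t}\mathcal F_0$ be an increasing filtration. The class $\mathcal R$ of *regular* series consists of those that can be realized in this way with $X_0$ being $\mathcal F_\infty$-measurable and $E(X_0|\mathcal F_{-\infty})=0$. It contains every *Bernoulli shift*, that is, every series $X_t=H(\dots,V_{t-1},V_t,V_{t+1},\dots)$ with $V_t$ i.i.d. A Bernoulli shift is *causal* if it involves only $V_s$, $s\le t$.

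Let $\mathcal H$ be the complex Hilbert space $L^2(\mathcal F_0)\ominus L^2(\mathcal F_{-1})$. For a regular series put
$$D_j=E(X_j|\mathcal F_0)-E(X_j|\mathcal F_{-1}),\qquad D(z)=\sum_jD_jz^j .$$
The spaces $U^s\mathcal H$ are mutually orthogonal, so
$$X_t=\sum_jU^{t-j}D_j,\qquad f(\omega)=\|D(e^{i\omega})\|^2 . \tag{2.1}$$
Thus $D$ is a nonlinear analogue of the transfer function. If $X_0$ is $\mathcal F_0$-measurable, then $D$ is a nonzero element of the Hardy space $H^2(\mathcal H)$, and consequently $g\in L^1$.

A *singular inner function* has the form
$$\theta(z)=\exp\Big\{-\int\frac{e^{i\omega}+z}{e^{i\omega}-z}\,\mu(d\omega)\Big\},$$
with $\mu$ a finite positive measure that is singular to Lebesgue measure. It is a causal all-pass filter without zeros. We refer to Garnett (1981) for Hardy spaces and canonical factorization. The class $\mathcal N$ consists of the regular series for which the filtration can be chosen so that $X_0$ is $\mathcal F_0$-measurable and
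$$D/\theta\notin H^2(\mathcal H)\quad\text{for every nonconstant singular inner function }\theta. \tag{2.2}$$
Lemma 2 in the Appendix shows that $\mathcal M\subset\mathcal N$.

Finally, $\mathcal C$ denotes the series that are functions of a fixed finite window of an i.i.d. sequence, have all moments finite, and have a strictly positive spectral density. They are finitely dependent, all their cumulants are summable, and their log-spectra are analytic. Clearly $\mathcal C\subset\mathcal M$.

### 2.2. Smoothers and estimators

Divide $[0,2\pi)$ into $q$ equal cells, and let $A_q$ replace a function by its average on each cell. A sequence of bounded linear operators $W_n$ on $L^1$ is *admissible* if $W_n\varphi\to\varphi$ for every $\varphi\in L^1$ and, in operator norm,
$$\|W_n-W_nA_{q_n}\|\to0\quad\text{for some } q_n\to\infty \text{ with } q_n/n\to0 . \tag{2.3}$$

Condition (2.3) holds for $W_n=A_{q_n}$, and hence for Haar projections. It also holds when $W_n$ has a kernel with $\sup_y\int|\partial_yW_n(x,y)|\,dx=o(n)$. This covers the projection onto level $j_n$ of a periodized multiresolution analysis with a compactly supported Lipschitz scaling function, when $2^{j_n}\to\infty$ and $2^{j_n}=o(n)$. It covers as well convolution with the Fejér kernel of order $p_n\to\infty$, $p_n=o(n)$.

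The first estimator is the smoothed log-periodogram
$$\hat g_n=W_n(\log I_n+\gamma). \tag{2.4}$$
The second is built from Bartlett's estimator. With $\hat R(h)=n^{-1}\sum_{t=1}^{n-|h|}X_tX_{t+|h|}$ and $p=p_n$, put
$$\tilde f_n(\omega)=\sum_{|h|<p}\Big(1-\frac{|h|}p\Big)\hat R(h)e^{ih\omega},\qquad \tilde g_n=\log\big(\tilde f_n+p^{-1}\big). \tag{2.5}$$

## 3. Universal Consistency and Its Limits

### 3.1. Asymptotic results

**Theorem 1.** *Let $W_n$ be admissible.*

(a) *If $X\in\mathcal R$, then $E\|W_nI_n-f\|_1\to0$.*

(b) *If $X\in\mathcal N$, and in particular if $X$ is strongly mixing, then $\|\hat g_n-g\|_1\to0$ in probability.*

**Theorem 2.** *Let $X$ be strongly mixing. Then $\int f^{-\kappa}<\infty$ for some $\kappa>0$. If $p_n\to\infty$ and $p_n\log p_n=o(\log n)$, then $\|\tilde g_n-g\|_s\to0$ in probability for every $1\le s<\infty$.*

**Corollary 1.** *If $X\in\mathcal N$ and $\varphi$ is bounded and measurable, then $\int\varphi\,(\log I_n+\gamma)\to\int\varphi g$ in probability. In particular, each empirical coefficient in a basis of bounded wavelets is consistent, and $\exp(\gamma+\int\log I_n)\to\sigma^2$ in probability.*

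**Corollary 2.** *Let $X$ be strongly mixing, $W_n$ admissible, and $p_n$ as in Theorem 2. Let $g_n^*$ be $\hat g_n$ truncated pointwise to $[\tilde g_n-1,\tilde g_n+1]$. Then $\|g_n^*-g\|_s\to0$ in probability for every $1\le s<\infty$.*

**Remark 1.** Part (a) of Theorem 1 is a short step from the martingale approximation of Peligrad and Wu (2010). The substance of the theorem is part (b). A notch with appreciable logarithmic area would allow a linear filter to predict the sample with error below $\sigma^2$. A martingale inequality excludes this, unless $D$ has a singular inner factor.

**Remark 2.** Estimator (2.4) uses the periodogram at all frequencies. Theorem 1 also holds for a randomly shifted Fourier grid, that is, with $I_n(\omega)$ replaced by $I_n(2\pi(\lfloor n\omega/2\pi\rfloor+\upsilon)/n)$, where $\upsilon$ is uniform on $[0,1]$ and independent of the data. We make no claim for the unshifted grid, on which the periodogram of a discrete series can vanish.

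### 3.2. Impossibility results

In the next theorem an estimator is an arbitrary measurable function of $X_1,\dots,X_n$, and all limits are in probability.

**Theorem 3.**

(a) *Let $1<s<\infty$, and suppose that $\|\check g_n-g\|_s\to0$ for every $X\in\mathcal C$. Then there is a white noise in $\mathcal N$, which is a causal Bernoulli shift with sub-Gaussian marginal law, for which $\|\check g_{n_k}\|_s\to\infty$ along a subsequence.*

(b) *Suppose that real estimators $T_n$ satisfy $T_n\to\int g$ for every $X\in\mathcal C$. Then there is a white noise, which is a Bernoulli shift with sub-Gaussian marginal law, for which $T_{n_k}\to-\infty$ along a subsequence.*

(c) *Suppose that $|\{|\check g_n-g|>\epsilon\}|\to0$ for every $\epsilon>0$ and every $X\in\mathcal C$. Then there is an ergodic white noise with values $\pm1$ for which $|\{\check g_{n_k}>-k\}|\to0$ along a subsequence.*

**Remark 3.** In all three parts the true log-spectrum is identically zero. Part (b) applies to $T_n=\int\check g_n$, and part (c) applies to $\check g_n=\log\max(\check f_n,1/n)$ for any estimator $\check f_n$ of the spectrum. Together with Theorems 1 and 2, this proves every entry of Table 1.1.

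## 4. Examples and Comparisons

A square integrable function of a stationary aperiodic Harris chain is strongly mixing (Bradley (2007)). After centering, Theorems 1 and 2 apply to it if it is not constant. The series may be discrete, may have no third moment, and may have nonsummable autocovariances. The earlier results on the average log-periodogram cited in Section 1 do not cover such series.

Next let $X_t=\sum_{j\ge0}a_j\epsilon_{t-j}$, where the $\epsilon_t$ are stationary ergodic martingale differences with finite variance. Then $D(z)=a(z)\epsilon_0$, and (2.2) holds when $a$ is outer or rational. Theorem 1 thus covers every purely nondeterministic Gaussian series. It also covers every causal ARMA series with such innovations, including those with conditional heteroscedasticity or with moving average roots on or inside the unit circle.

Corollary 1 says that the Mahler measure $\exp\int\log|\sum_{t\le n}X_te^{it\omega}|$ of a random polynomial, divided by $\sqrt n$, converges in probability to $e^{-\gamma/2}\sigma$. The constant $e^{-\gamma/2}$ was found for independent signs by Choi and Erdélyi (2014). Here the coefficients may be any strongly mixing sequence with finite variance.

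For Gaussian series, the integrability of $f^{-\kappa}$ in Theorem 2 follows from the theorem of Helson and Sarason (1967). That theorem concerns correlations between past and future, which $\alpha(m)$ does not control for general series. Lemmas 2 and 5 below take its place. They show in particular that the $L^2$ loss used by Pensky et al. (2007) is well defined for every strongly mixing series.

## 5. Conclusions

Linear smoothing of the log-periodogram is consistent in $L^1$ under strong mixing alone, and a truncated version is consistent in $L^2$. Regularity and ergodicity cannot replace strong mixing in the $L^2$ statement, whatever estimator is used.

Our results concern convergence in probability for centered series. They give no rates, and we have not analyzed nonlinear Bayes rules. Two questions remain. The first is whether Theorem 2 holds with $p_n$ growing like a power of $n$. The second is whether $g$ can be estimated in $L^1$ for all regular series adapted to their filtration, including those that violate (2.2).

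## Appendix: Proofs

Lemmas 1–4 are used for Theorem 1, Lemmas 5 and 6 for Theorem 2, and Lemma 7 for Theorem 3. Throughout, $\Lambda$ is a standard exponential variable and $C$ is a constant that may change from line to line.

**Lemma 1.** *Let $X\in\mathcal R$, $q\to\infty$ and $q/n\to0$. If $F$ is bounded and Lipschitz on $[0,\infty)$ and $m_F(x)=EF(\sqrt{x\Lambda})$, then*
$$E\big\|A_qF(\sqrt{I_n})-m_F(f)\big\|_1\to0 . \tag{A.1}$$
*Moreover, $E\|A_qI_n-f\|_1\to0$.*

**Proof of Lemma 1.** Choose bounded real $D_j'\in\mathcal H$, only finitely many of them nonzero, with $\sum\|D_j-D_j'\|^2\le\epsilon^2$. Define $D'$, $X'$ and $f'$ from them as in (2.1), and put
$$M_n(\omega)=n^{-1/2}\sum_{s=1}^ne^{is\omega}U^sD'(e^{i\omega}).$$
The normalized Fourier transform of $X'$ differs from $M_n$ by $O(n^{-1/2})$, uniformly. By Parseval's identity, $\limsup E\|\sqrt{I_n}-|M_n|\|_2^2\le\epsilon^2$. Also $\|\sqrt f-\sqrt{f'}\|_2\le\epsilon$. It therefore suffices to prove (A.1) for $|M_n|$ and $f'$.

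Fix $\omega_0$ such that $e^{\pm2i\omega_0}$ are not eigenvalues of $U$. This excludes countably many points. Let $\omega_n,\omega_n'\to\omega_0$ with $n|\omega_n-\omega_n'|\to\infty$. The pair $(M_n(\omega_n),M_n(\omega_n'))$ is a sum of martingale differences of size $O(n^{-1/2})$. Up to conjugation and $o(1)$, its quadratic covariations have the form $n^{-1}\sum_se^{is\lambda_n}U^sV$, of one of three kinds:

- $V=|D'(e^{i\omega_0})|^2$ and $\lambda_n=0$;
- the same $V$ and $\lambda_n=\omega_n-\omega_n'$;
- $V=D'(e^{i\omega_0})^2$ and $\lambda_n\to2\omega_0$.

The first tends to $f'(\omega_0)$ by the ergodic theorem. The others have mean square equal to the integral of $|n^{-1}\sum_se^{is(\lambda_n+\lambda)}|^2$ against the spectral measure of $V$. In the second case the integrand tends to zero for every $\lambda$. In the third it does so except at $\lambda=-2\omega_0$, which is not an atom.

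A martingale difference array with uniformly vanishing terms, whose sum of squares converges in probability to a constant, is asymptotically normal with that variance (McLeish (1974)). By the Cramér–Wold device, $|M_n(\omega_n)|^2$ and $|M_n(\omega_n')|^2$ converge in law to independent copies of $f'(\omega_0)\Lambda$.

Among pairs of points in the cell containing $\omega_0$, those with $n|\omega-\omega'|<\sqrt{n/q}$ form a vanishing proportion. Hence $A_qF(|M_n|)(\omega_0)\to m_F(f'(\omega_0))$ in mean square. Dominated convergence in $\omega_0$ gives (A.1).

Taking $F(x)=\min(x^2,K)$ with $K$ large shows that $E\int(f-A_qI_n)_+\to0$. Since $E\int A_qI_n=\int f$, the last assertion follows. ∎

**Lemma 2.** $\mathcal M\subset\mathcal N$.

**Proof of Lemma 2.** Take $\mathcal F_t=\sigma(X_s,\,s\le t)$ and $\mathcal G_t=\sigma(X_s,\,s\ge t)$. Strong mixing implies ergodicity and triviality of $\mathcal F_{-\infty}$, so only (2.2) needs proof. Suppose that $D=\theta G$ with $G\in H^2(\mathcal H)$ and $\theta$ a nonconstant singular inner function.

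For $w\in H^\infty$ define
$$V(w)=\sum_{k\in\mathbb Z}U^{-k}(\bar wD)_k,$$
where $(\cdot)_k$ is the $k$th Fourier coefficient. The map $V$ is conjugate linear and satisfies
$$V(z^t)=X_t,\qquad V(zw)=UV(w),\qquad E|V(w)|^2=\int|w|^2f .$$
Approximating $w$ by its Fejér means shows that $V(w)$ is $\mathcal G_m$-measurable when $w\in z^mH^\infty$.

Let $\mathcal K=H^\infty\cap(H^2\ominus\theta H^2)$. If $w\in\mathcal K$, then $\theta\bar w\in zH^\infty$, so $\bar wD=\theta\bar wG\in zH^2(\mathcal H)$. Hence $V(w)$ is $\mathcal F_{-1}$-measurable.

An event $A$ in both $\mathcal F_{-1}$ and $\mathcal G_m$ satisfies $P(A)(1-P(A))\le\alpha(m)$. Apply this to the events that the real or imaginary part of $V(w)$ lies strictly above, or strictly below, its median. We obtain, for $w\in\mathcal K\cap z^mH^\infty$,
$$V(w)\text{ is constant outside an event of probability at most }8\alpha(m). \tag{A.2}$$

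The space $H^2\ominus\theta H^2$ is infinite dimensional, because the spaces $\theta^aH^2$, $0<a<1$, are strictly decreasing. Its reproducing kernels are bounded and span a dense subspace, so $\mathcal K$ is infinite dimensional too. Thus $\mathcal K$ has nonzero elements that vanish at the origin to arbitrarily high order. If $w\in\mathcal K$ and $w(0)=0$, then $w/z\in\mathcal K$. Consequently, for each $k\ge0$ there is $w_k\in\mathcal K$ with a zero of order exactly $k$.

Fix a nonzero $w\in\mathcal K$ and any $m$. Subtracting a linear combination of $z^{-m}w_m,\dots,z^{-m}w_{2m-1}$ removes the first $m$ Taylor coefficients of $w$. Hence $w=z^{-m}w'+w''$ with $w',w''\in\mathcal K\cap z^mH^\infty$, and
$$V(w)=U^{-m}V(w')+V(w'').$$
By (A.2), $V(w)$ has an atom of mass at least $1-16\alpha(m)$. Letting $m\to\infty$, we see that $V(w)$ is constant, and so equal to its mean, zero. This contradicts $\int|w|^2f>0$. ∎

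**Lemma 3.** *Let $X\in\mathcal N$ and $C_0<\infty$. Let $\mathcal B_n$ be nonrandom finite sets of bounded even real functions $h$ with $\int h=0$ and $\|h\|_1\le C_0$. If $\log\#\mathcal B_n=o(n)$, then for every $\epsilon>0$,*
$$P\Big(\min_{h\in\mathcal B_n}\int e^{-h}I_n<\sigma^2-\epsilon\Big)\to0 .$$

**Proof of Lemma 3.** Consider the functions
$$b(z)=\exp\Big\{-\frac12\int\frac{e^{i\omega}+z}{e^{i\omega}-z}\,\mu(d\omega)\Big\}=\sum_{j\ge0}b_jz^j,$$
where $\mu$ is an even signed measure of total mass zero and total variation at most $C_0$. They have real coefficients and form a compact family under locally uniform convergence.

We claim that $\sum_j\|(bD)_j\|^2\ge\sigma^2$ for every member of the family. We may assume that $bD\in H^2(\mathcal H)$. Let $\theta$ be the singular inner function whose measure is half the negative part of the singular component of $\mu$. By uniqueness of canonical factorization, $\theta$ divides every coordinate of $D$ in an orthonormal basis of $\mathcal H$. By (2.2), that negative part vanishes. The absolutely continuous component of $\mu$ then has nonpositive mass, so $\int\log|b|^2\ge0$. Jensen's inequality gives $\int|b|^2f\ge\sigma^2$, as claimed.

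The partial sums are continuous in $b$ and increasing. By compactness there is a single $m$ such that, throughout the family,
$$\sum_{j=0}^m\|(bD)_j\|^2\ge\sigma^2-\epsilon/4 . \tag{A.3}$$

Now let $\mu$ have density $h\in\mathcal B_n$, so that $|b|^2=e^{-h}$ on the circle. Put $e_t=\sum_{j=0}^{t-1}b_jX_{t-j}$. Parseval's identity gives
$$\int e^{-h}I_n\ge\frac1n\sum_{t=m+1}^ne_t^2 .$$
For $t>m$ write $e_t=\xi_t+r_t$ with $r_t=E(e_t|\mathcal F_{t-m-1})$. Then
$$\xi_t=\sum_{i=0}^mb_iU^t\eta_i,\qquad \eta_i=X_{-i}-E(X_{-i}|\mathcal F_{-m-1}),$$
and $E\xi_t^2$ is the left side of (A.3).

The coefficients $b_0,\dots,b_m$ are uniformly bounded. We can therefore choose bounded $\mathcal F_0$-measurable $\eta_i'$ with $E(\eta_i'|\mathcal F_{-m-1})=0$ such that $\xi_t'=\sum_{i\le m}b_iU^t\eta_i'$ satisfies $E(\xi_t-\xi_t')^2\le\epsilon/8$ and $|\xi_t'|\le B$ for all $b$. Pointwise,
$$e_t^2\ge\big\{\xi_t^2-2(\xi_t-\xi_t')^2\big\}+\big\{2\xi_t'r_t+r_t^2/2\big\}. \tag{A.4}$$

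The first bracket is a quadratic form in $b_0,\dots,b_m$ with stationary integrable coefficients. By the ergodic theorem its average is at least $\sigma^2-\epsilon/2-o(1)$, uniformly in $b$.

For the second bracket, Hoeffding's lemma with $\lambda=1/(4B^2)$ gives
$$E\big[\exp\{-\lambda(2\xi_t'r_t+r_t^2/2)\}\,\big|\,\mathcal F_{t-m-1}\big]\le1 .$$
Apply this along each residue class of $t$ modulo $m+1$. The sum of the second brackets is below $-\epsilon n/4$ with probability at most $(m+1)\exp\{-\lambda\epsilon n/(4m+4)\}$. A union bound over $\mathcal B_n$ completes the proof. ∎

**Lemma 4.** *If $X\in\mathcal N$, $q\to\infty$ and $q/n\to0$, then $\|\log A_qI_n-g\|_1\to0$ in probability.*

**Proof of Lemma 4.** Write $\hat f=A_qI_n$. For $\eta>0$ we have $\log\hat f\le\log(f+\eta)+|\hat f-f|/\eta$. Lemma 1 and $g\in L^1$ give $\int(\log\hat f-g)_+\to0$ in probability. It remains to bound $\int\log\hat f$ from below.

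With probability tending to one, $\int\hat f\le2R(0)$. Suppose that this holds and that $\int\log\hat f<\log\sigma^2-3\epsilon$. Choose $\lambda\in(0,\sigma^2)$ with $\int\log\max(\hat f,\lambda)=\log\sigma^2-3\epsilon$. Let $h_0$ be $\log\max(\hat f,\lambda)$ rounded up to a multiple of $\epsilon$.

Both $\int(h_0)_+$ and $|\int h_0|$ are bounded by constants. So $h_0$ is an even step function, described by an integer vector of length $q$ and $\ell^1$ norm $O(q)$. There are $e^{O(q)}=e^{o(n)}$ such vectors. For $h=h_0-\int h_0$,
$$\int e^{-h}I_n=e^{\int h_0}\int e^{-h_0}\hat f\le\sigma^2e^{-2\epsilon}.$$
By Lemma 3, this event has probability tending to zero. ∎

**Lemma 5.** *If $X\in\mathcal M$, there are $m\ge1$ and $\delta>0$ such that*
$$P(|X_0-u-v|>\delta)\ge\delta$$
*whenever $u$ is a function of $(X_t)_{t\le-m}$ and $v$ is a function of $(X_t)_{t\ge m}$.*

**Proof of Lemma 5.** Let $Y$ and $Y'$ be functions of a past and a future separated by $m$ steps, with $P(|Y-Y'|>\delta)<\delta$. If $c$ is a median of $Y'$, then
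$$\tfrac12P(Y>c+\delta)-\alpha(m)\le P(Y>c+\delta,\ Y'\le c)<\delta,$$
and similarly for the lower tail. Hence $P(|Y-c|>\delta)\le4(\alpha(m)+\delta)$.

If the conclusion fails, this argument applies both to $(X_0-u,\,v)$ and to $(u,\,X_0-v)$. Adding the results, $X_0$ is within $2\delta$ of a constant outside an event of probability $8(\alpha(m)+\delta)$. Since $X_0$ is nondegenerate, this is impossible for $m$ large and $\delta$ small. ∎

Call a finitely supported real sequence $b$ an *interpolator at $k$* if $b_k=1$ and $b_j=0$ for $0<|j-k|<m$.

**Lemma 6.** *Let $w$ be even, integrable and positive almost everywhere. Suppose that $\int|\sum b_je^{ij\omega}|^2w\ge c>0$ for every interpolator at $0$. Then $\int w^{-\kappa}\le C(m,c)$, where $\kappa=1/(7m)$.*

**Proof of Lemma 6.** Since $w$ is even, the hypothesis extends to complex coefficients. Thus, in $L^2(w)$, the constant $1$ is at distance at least $\sqrt c$ from the span of $e^{ij\omega}$, $|j|\ge m$. There is then a function $\varphi$ with $\int\varphi w=1$, $\int|\varphi|^2w\le1/c$, and $\int\varphi e^{ij\omega}w=0$ for $|j|\ge m$. So $Q=\varphi w$ is a trigonometric polynomial of degree less than $m$, with
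$$\int Q=1,\qquad\int|Q|^2/w\le1/c .$$

Write $|Q|=c'\prod_i|e^{i\omega}-a_i|/(1+|a_i|)$, with at most $2m$ factors. Each factor is at most one, so $c'\ge\sup|Q|\ge1$. The power $-2/3$ of each factor has an integral bounded uniformly in $a_i$. By Hölder's inequality, $\int|Q|^{-\tau}\le C$ for $\tau\le1/(3m)$. Finally,
$$\int w^{-\kappa}\le\Big(\int|Q|^2/w\Big)^\kappa\Big(\int|Q|^{-2\kappa/(1-\kappa)}\Big)^{1-\kappa},$$
and $2\kappa/(1-\kappa)\le1/(3m)$. ∎

**Lemma 7.** *Let $\epsilon>0$, $K<\infty$ and $1<s<\infty$. There are $J\ge1/\epsilon$ and Laurent polynomials $a_0,\dots,a_J$ with real coefficients and no zeros on the unit circle, such that*
$$\frac1{J+1}\sum_{i=0}^J|a_i|^2\equiv1,\qquad\max_i\|a_i-1\|_2\le\epsilon .$$
*They can be chosen to have either one of the following properties:*

(a) *all $a_i$ are ordinary polynomials, and $\|\log|a_i|^2\|_s\ge K$ for $i\ge1$;*

(b) *$\int\log|a_i|^2\le-K$ for $i\ge1$.*

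**Proof of Lemma 7.** Take continuous even functions $0\le\chi_i\le1$, $i=1,\dots,J$, with disjoint supports of measure at most $1/J$, each equal to one on a set of measure $1/(2J)$. Put
$$F_i=\frac{Je^{-d\chi_i}}{\sum_le^{-d\chi_l}} .$$
Then $\sum F_i=J$ and $e^{-d\chi_i}\le F_i\le e^{-d\chi_i}J/(J-1)$. We let $J\to\infty$.

For (a), take $d=J^r$ with $1/s<r<1$. Then $\int\log F_i\to0$, while $\|\log F_i\|_s\ge(d-1)(2J)^{-1/s}\to\infty$. Approximate $F_i$ uniformly by an even positive trigonometric polynomial. By the Fejér–Riesz theorem this polynomial equals $|a_i|^2$, where $a_i$ has no zeros in the closed disc and $a_i(0)=\exp\int\log|a_i|$. With sufficiently accurate approximations,
$$\|a_i-1\|_2^2=\int|a_i|^2-2a_i(0)+1\to0 .$$

For (b), take $d=J^2$. Then $\int\log F_i\to-\infty$ and $\|\sqrt{F_i}-1\|_2\to0$. Let $a_i$ be a sufficiently accurate even trigonometric approximation of $\sqrt{F_i}$.

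In both cases $J+1-\sum_{i\ge1}|a_i|^2$ can be made uniformly as close to one as we wish. Let $a_0$ be its Fejér–Riesz factor. ∎

**Proof of Theorem 1.** The norms of $W_n$ are bounded by the uniform boundedness principle. Part (a) follows from Lemma 1, (2.3) and $E\|I_n\|_1=R(0)$.

For (b), put $u=\log I_n$. The sample is not identically zero with probability tending to one, and we work on that event. The main step is to show that, for every sequence $L_n\to\infty$,
$$\int(|u|-L_n)_+\to0\quad\text{in probability}. \tag{A.5}$$
The upper tail is immediate from $(u-L_n)_+\le e^{-L_n}I_n$.

For the lower tail let $S_n=\{\omega:u(\omega)<-L_n\}$. Since $f>0$ almost everywhere, (A.1) gives $E|S_n|\to0$. Choose integers $k\to\infty$ such that $K=n/k\to\infty$ and $K^2E|S_n|\to0$. Divide the circle into $k$ cells of length $\ell=2\pi/k$.

We use a standard inequality. If $v\le0$ is subharmonic in the unit disc, then
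$$\|v\|_{L^2[-1/2,1/2]}\le C|v(0)| . \tag{A.6}$$
Indeed, $-v$ is a positive harmonic function plus a Green potential (Ransford (1995)). Harnack's inequality handles the harmonic function and the Green functions with poles of modulus at least $3/4$. The remaining Green functions are bounded in $L^2[-1/2,1/2]$, and are bounded below at the origin.

Extend $u$ to the subharmonic function $u(\zeta)=\log(n^{-1}|\sum X_te^{it\zeta}|^2)$, $\zeta\in\mathbb C$. For a cell $\Delta$, let $\omega_\Delta$ maximize $u$ on its closure. Let $M_\Delta$ be the maximum of $u_+$ on the disc of radius $2\ell$ about $\omega_\Delta$. Since $u(\omega_\Delta)$ is at least the value of $\log A_kI_n$ on $\Delta$, inequality (A.6) applied to $u-M_\Delta$ gives
$$\big(A_k(u_-^2)\big)^{1/2}\le C\big(M+|\log A_kI_n|\big), \tag{A.7}$$
where $M$ is the step function with values $M_\Delta$.

By Parseval's identity, $\int e^{u(\omega+iy)}\le e^{2n|y|}\int I_n$. The mean value inequality for $e^u$ on discs of radius $\ell$, summed over the cells, therefore gives
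$$\int e^M\le1+Ce^{12\pi K}\int I_n .$$
Hence $\|M\|_2=O_P(K)$. Applying the Cauchy–Schwarz inequality on each cell, and then (A.7), we obtain
$$\int_{S_n}u_-\le C|S_n|^{1/2}\|M\|_2+C\|\log A_kI_n-g\|_1+C\int(A_k1_{S_n})^{1/2}|g| .$$
The first term tends to zero in probability by the choice of $K$, and the second by Lemma 4. The third does so because $(A_k1_{S_n})^{1/2}$ is bounded by one and tends to zero in measure. This proves (A.5).

Let $F_L(x)$ be $\log x^2$ truncated to $[-L,L]$. Since $E\log\Lambda=-\gamma$, we have $m_{F_L}(f)\to g-\gamma$ in $L^1$ as $L\to\infty$. Choose $L_n\to\infty$ so slowly that (A.1) remains valid for $F_{L_n}$, with $q=q_n$ from (2.3). By (A.5),
$$\|A_{q_n}u+\gamma-g\|_1\to0\quad\text{in probability}. \tag{A.8}$$
In particular $\|u\|_1=2\int u_+-\int u=O_P(1)$. Part (b) now follows from (2.3).

For Remark 2, note that averaging over $\upsilon$ turns a mean over the shifted grid into an integral over the circle. The approximation step of Lemma 1 and the limit (A.5) thus carry over, the latter by Markov's inequality given the data. The central limit argument in Lemma 1 is unaffected by shifts of order $1/n$. ∎

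**Proof of Theorem 2.** Take $m$ and $\delta$ from Lemma 5. For an interpolator at $0$,
$$\int\Big|\sum b_je^{ij\omega}\Big|^2f=E\Big(\sum b_jX_j\Big)^2\ge\delta^3 .$$
Lemma 6 gives $\int f^{-\kappa}<\infty$. We need the same bound for the estimator. Lemma 5 applies only to nonrandom coefficients, so we first compare the sample covariance matrix with a nonrandom matrix.

**A stable scale.** Let $x_t=(X_{t+1},\dots,X_{t+p})^\top$ and
$$\Gamma_{\ell,i}=p^{-1}\mathrm{Id}+\frac1\ell\sum_{t=(i-1)\ell}^{i\ell-1}x_tx_t^\top,\qquad\Phi(\ell)=E\log\det\Gamma_{\ell,1}.$$
Then $-p\log p\le\Phi(\ell)\le p\log(1+R(0))$. Let $\psi(\Gamma)$ be the square root of the $N(0,\Gamma)$ density, a unit vector in $L^2(\mathbb R^p)$. We have
$$\langle\psi(\Gamma),\psi(\Gamma')\rangle^2=\frac{(\det\Gamma\det\Gamma')^{1/2}}{\det((\Gamma+\Gamma')/2)}=\prod_i\frac{2\sqrt{\mu_i}}{1+\mu_i}, \tag{A.9}$$
where the $\mu_i$ are the eigenvalues of $\Gamma^{-1}\Gamma'$.

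Put $\psi_i=\psi(\Gamma_{\ell,i})$. Since $\Gamma_{2\ell,1}=(\Gamma_{\ell,1}+\Gamma_{\ell,2})/2$ and $2(1-x)\le-2\log x$, (A.9) yields
$$E\|\psi_1-\psi_2\|^2\le\Phi(2\ell)-\Phi(\ell).$$
The right side telescopes over powers of two. Hence some power of two $\ell\in[n^{1/4},n^{1/2}]$ satisfies
$$E\|\psi_1-\psi_2\|^2\le Cp\log p/\log n\to0 .$$
We fix this $\ell$. By stationarity, $E\|\psi_1-\psi_3\|^2\to0$ as well.

**A nonrandom matrix.** If two random vectors in a separable Hilbert space have norm at most one and generate $\sigma$-fields with mixing coefficient $\alpha$, then $|E\langle\xi,\eta\rangle-\langle E\xi,E\eta\rangle|\le10\alpha$ (Dehling and Philipp (1982, Lemma 2.2)). Therefore
$$E\|\psi_1-E\psi_1\|^2\le1-E\langle\psi_1,\psi_3\rangle+10\alpha(\ell-p)\to0 .$$
Comparing $\psi_1$ with an independent copy, we find a nonrandom $\Gamma^*=\Gamma^*_n$ with $E\|\psi_1-\psi(\Gamma^*)\|^2\to0$. Every factor in (A.9) is at most one, so
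$$P\big(\Gamma^*/2\le\Gamma_{\ell,1}\le2\Gamma^*\big)\to1 . \tag{A.10}$$

Let $b\in\mathbb R^p$ be an interpolator at some $k\le p$. Lemma 5 and the upper bound in (A.10) give, uniformly in $b$,
$$\delta\le E\Big[\frac1\ell\sum_{t=0}^{\ell-1}1\{|b^\top x_t|>\delta\}\Big]\le o(1)+\frac{2\,b^\top\Gamma^*b}{\delta^2}.$$
So $b^\top\Gamma^*b\ge\delta^3/4$ for large $n$.

Now let $\hat\Gamma=p^{-1}\mathrm{Id}+n^{-1}\sum_{t=0}^{n-p}x_tx_t^\top$. By (A.10) and Markov's inequality, the proportion of complete blocks with $\Gamma_{\ell,i}\ge\Gamma^*/2$ tends to one in probability. With probability tending to one, then, $\hat\Gamma\ge\Gamma^*/4$, and
$$b^\top\hat\Gamma b\ge\delta^3/16\quad\text{for all interpolators }b\in\mathbb R^p . \tag{A.11}$$

**The estimator.** If the sample is padded with zeros, $\tilde f_n$ equals $(np)^{-1}\sum_{t\in\mathbb Z}|\sum_{j=1}^pX_{t+j}e^{ij\omega}|^2$. Keeping only the complete windows, we get
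$$w_n:=\tilde f_n+p^{-1}\ge p^{-1}\sum_{j,j'}\hat\Gamma_{jj'}e^{i(j-j')\omega}.$$
Let $b$ be an interpolator at $0$, and put $b^{(k)}=(b_{j-k})_{j=1}^p$. For $1\le k\le p$, the vector $b^{(k)}$ is an interpolator at $k$. On the event (A.11),
$$\int\Big|\sum b_je^{ij\omega}\Big|^2w_n\ge\frac1p\sum_{k\in\mathbb Z}b^{(k)\top}\hat\Gamma b^{(k)}\ge\frac{\delta^3}{16}.$$
By Lemma 6, $\int w_n^{-\kappa}\le C$ with probability tending to one.

By Theorem 1(a), $\|w_n-f\|_1\to0$ in probability. Thus $\log w_n\to g$ in measure, and $\int\exp(\kappa|\log w_n|)$ is bounded with probability tending to one. Convergence in every $L^s$ follows by uniform integrability. ∎

**Proof of Theorem 3.** We switch slowly between processes by a one-dimensional version of the dead leaves model of Matheron (1968). Given $N\ge2$ and i.i.d. uniform variables $\rho_s$, let $\tau(t)$ maximize $\rho_s$ over $t-N<s\le t$. Then
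$$\pi_h:=P(\tau(t)=\tau(t+h))=\frac{(N-|h|)_+}{N+|h|},\qquad P(\tau(1)=\dots=\tau(n))=\pi_{n-1}.$$
The *$n$-law* of a series is the law of $n$ consecutive terms, and distances between $n$-laws are in total variation.

**Parts (a) and (b).** We work with series that are finite moving averages of i.i.d. Gaussian vectors. Their coefficients are bounded functions of a finite window of an independent i.i.d. *environment*. We also require an independent summand that is a Gaussian moving average with constant coefficients and positive spectrum. In part (a), everything is causal.

Such a series belongs to $\mathcal C$. Given the environment it is Gaussian, and its covariance operator on $\ell^2(\mathbb Z)$ lies between two positive nonrandom constants. Let $\|Y\|_*$ be the essential supremum of the conditional standard deviation of $Y_0$. Gaussian laws depend continuously, in total variation, on a nonsingular covariance matrix. This gives the following property.

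(P) For such a series $Y$, any $n$ and any $\delta>0$, there is $\epsilon>0$ for which the following holds. If $(Y,Y')$ is stationary and conditionally centered Gaussian, given a possibly enlarged environment, and $\|Y-Y'\|_*\le\epsilon$, then the $n$-laws of $Y$ and $Y'$ are within $\delta$.

Start with an i.i.d. standard normal series $X^{(1)}=Z$ and $\epsilon_1=1/2$. Suppose that a white noise $X^{(k)}$ of the above type and a number $\epsilon_k>0$ have been constructed. Choose $a_0,\dots,a_J$ from the corresponding part of Lemma 7, with $K=k+1$. Put $Y^i=a_i(B)X^{(k)}$, where $B$ is the backshift. Since $\|Y^i-X^{(k)}\|_*\le C_k\|a_i-1\|_2$, we can arrange that
$$J\ge2^k,\qquad\|a_i-1\|_2\le2^{-k-1},\qquad\|Y^i-X^{(k)}\|_*\le\epsilon_k/2 .$$

Each $Y^i$ is of the same type and has spectral density $|a_i|^2$. Let $B_k$ be the event $\{\|\check g_{n_k}\|_s\ge k\}$ in part (a), or $\{T_{n_k}\le-k\}$ in part (b). By consistency on $\mathcal C$, there is $n_k>n_{k-1}$ such that $B_k$ has probability at least $1-2^{-k}$ under each $Y^i$ with $i\ge1$.

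Take new i.i.d. labels $\iota(s)$, uniform on $\{0,\dots,J\}$, and a new $\tau$. Define $\tilde X_t=Y_t^{\iota(\tau(t))}$. Let $a^\circ$ be the average of the $a_i$. Because the $|a_i|^2$ average to one,
$$E\tilde X_t\tilde X_{t+h}=1\{h=0\}+(1-\pi_h)\int|a^\circ|^2e^{ih\omega}.$$
The integral vanishes outside a finite set of $h$ that does not depend on $N$. So the spectral density $\tilde f$ of $\tilde X$ tends to one uniformly as $N\to\infty$.

Fix a small $\eta>0$. Then take $N$ so large that $\|\tilde f-1\|_\infty<\eta$ and $\pi_{n_k-1}\ge1-2^{-k}$. Set
$$X^{(k+1)}=\sqrt{1-\eta}\,\tilde X+G,$$
where $G$ is a new causal Gaussian moving average with spectral density $1-(1-\eta)\tilde f$, which takes values in $(0,2\eta)$. Then $X^{(k+1)}$ is a white noise of the required type.

If $\tau$ is constant on $\{1,\dots,n_k\}$, the sample coincides with $\sqrt{1-\eta}\,Y^i+G$ for a uniformly chosen $i$. Apply (P) to each $Y^i$. For $\eta\le2^{-k-1}$ small enough, we obtain
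$$\|X^{(k+1)}-X^{(k)}\|_*\le\epsilon_k,\qquad P_{X^{(k+1)}}(B_k)\ge1-4\cdot2^{-k}.$$
Using (P) again, choose $\epsilon_{k+1}\le\epsilon_k/2$ so that perturbations of size $2\epsilon_{k+1}$ move the $n_k$-law of $X^{(k+1)}$ by at most $2^{-k}$.

The series $X^{(k)}$ converge in $\|\cdot\|_*$ to a white noise $X$ with $P_X(B_k)\ge1-5\cdot2^{-k}$. It is a function of the i.i.d. sequence that collects the variables of all stages, and it is causal in part (a). It is conditionally Gaussian with bounded variance, and hence sub-Gaussian.

It remains to check (2.2) in part (a), for the filtration of that i.i.d. sequence. The labels and the series $G$ at each stage are independent of everything constructed earlier. Hence
$$\langle D(z),Z_0\rangle=\sum_jE(X_jZ_0)z^j=\prod_k\phi_k(z),$$
where $\phi_k$ is the polynomial $\sqrt{1-\eta}\,a^\circ$ of stage $k$. We have $|\phi_k|\le1$ on the disc and $\phi_k(0)\ge1-2^{-k}$. A singular inner function $\theta$ that divides $D$ divides this product. Polynomials have no singular factor, so $\theta$ divides every tail of the product. Thus $|\theta(0)|\ge\prod_{k>K}\phi_k(0)\to1$, and $\theta$ is constant.

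**Part (c).** Let $Y$ be a centered stationary series with values $\pm1$, and let $Y^{(s)}$ be independent copies of it, independent of $\tau$. Define
$$(\mathcal L_NY)_t=Y^{(\tau(t))}_{t-\tau(t)} .$$
This is a function of a finite window of an i.i.d. sequence. Its $n$-law is within $1-\pi_{n-1}$ of that of $Y$, and its autocovariance is $\pi_hR_Y(h)$.

The sequence $(\pi_h)_{h\ge0}$ is convex, with $\pi_0-2\pi_1+\pi_2>0$. So $\sum\pi_he^{ih\omega}$ is a positive mixture of Fejér kernels that includes the constant kernel, and it is an approximate identity as $N\to\infty$. It follows that $\mathcal L_NY\in\mathcal C$. If the spectral measure of $Y$ is purely atomic, the spectral density of $\mathcal L_NY$ tends to zero in measure.

Start with independent fair signs $X^{(1)}$ and $m_1=1$. Suppose that $X^{(k)}\in\mathcal C$ is a white noise with values $\pm1$, whose law is invariant under a global change of sign, and that $m_k$ is given. Put $L=2^km_k$, and let $(\beta_0,\dots,\beta_{L-1})$ have the $L$-law of $X^{(k)}$. For $\lambda\in[0,2\pi)$ define
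$$Y^\lambda_{jL+i-\upsilon}=\beta_i\operatorname{sign}\cos(j\lambda+\phi),\qquad j\in\mathbb Z,\quad0\le i<L .$$
Here $\phi$ is uniform on $[0,2\pi)$, $\upsilon$ is uniform on $\{0,\dots,L-1\}$, and $\beta$, $\phi$, $\upsilon$ are independent.

The series $Y^\lambda$ is stationary and sign invariant, and its $m_k$-law is within $2^{-k}$ of that of $X^{(k)}$. Its autocovariance vanishes unless the lag is a multiple $jL$ of $L$, where it equals
$$\frac8{\pi^2}\sum_{r\ge1,\ r\text{ odd}}\frac{\cos(rj\lambda)}{r^2}. \tag{A.12}$$
So its spectral measure is purely atomic.

Let $\lambda$ be uniformly distributed. Choose $N$ so large that $\pi_{m_k-1}\ge1-2^{-k}$ and, outside a set of $\lambda$ of probability $2^{-k}$, the log-spectrum of $\mathcal L_NY^\lambda$ exceeds $-k-1$ on a set of measure at most $2^{-k}$. Let $Y'$ be the mixture of the series $\mathcal L_NY^\lambda$ over $\lambda$. For $j\ne0$, (A.12) averages to zero, so $Y'$ is a white noise.

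The estimator is consistent for each $\lambda$. By dominated convergence there is $n_k>m_k$ such that the event
$$B_k=\big\{\,|\{\check g_{n_k}>-k\}|\le2^{1-k}\big\}$$
has probability at least $1-2\cdot2^{-k}$ under $Y'$. Put $X^{(k+1)}=\mathcal L_{N'}Y'$, where $\pi_{n_k-1}\ge1-2^{-k}$ for this $N'$. Then $X^{(k+1)}$ is a sign invariant white noise in $\mathcal C$. It gives $B_k$ probability at least $1-3\cdot2^{-k}$, and its $m_k$-law is within $3\cdot2^{-k}$ of that of $X^{(k)}$.

Finally, use the ergodicity of $X^{(k+1)}$ to choose $m_{k+1}>n_k$ with the following property. With probability at least $1-2^{-k}$, the frequency of each word of length at most $k$ among $m_{k+1}$ consecutive terms is within $2^{-k}$ of its probability.

The finite-dimensional laws of $X^{(k)}$ converge to those of a stationary white noise $X$ with values $\pm1$. The $m_{k+1}$-laws of $X$ and $X^{(k+1)}$ are within $3\cdot2^{-k}$, so $P_X(B_k)\to1$. For the same reason, the frequency of every word in $X$ converges in probability, along $m_k$, to a constant. By Birkhoff's theorem, $X$ is ergodic. ∎

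**Proof of Corollary 1.** Let $u=\log I_n$ and $q=\lceil\sqrt n\,\rceil$. By (A.8), $\int\varphi A_q(u+\gamma)\to\int\varphi g$. Since $A_q$ is self-adjoint, the remaining term is
$$\Big|\int(\varphi-A_q\varphi)u\Big|\le L_n\|\varphi-A_q\varphi\|_1+2\|\varphi\|_\infty\int(|u|-L_n)_+ .$$
Let $L_n\to\infty$ slowly and apply (A.5). ∎

**Proof of Corollary 2.** The function $g_n^*$ lies between $\hat g_n$ and $\tilde g_n$, so it converges to $g$ in measure. Also $|g_n^*-g|\le|\tilde g_n-g|+1$. Theorem 2 supplies the required uniform integrability. ∎

## References

Adams, T. M. and Nobel, A. B. (1998). On density estimation from ergodic processes. *Ann. Probab.* **26**, 794-804.

Bigot, J., Biscay Lirio, R. J., Loubes, J.-M. and Muñiz Alvarez, L. (2009). Adaptive estimation of spectral densities via wavelet thresholding and information projection. arXiv:0912.2026.

Bradley, R. C. (2007). *Introduction to Strong Mixing Conditions.* Kendrick Press, Heber City.

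Brillinger, D. R. (1981). *Time Series: Data Analysis and Theory.* McGraw-Hill, New York.

Chen, Z.-G. and Hannan, E. J. (1980). The distribution of periodogram ordinates. *J. Time Ser. Anal.* **1**, 73-82.

Choi, S. and Erdélyi, T. (2014). Average Mahler's measure and $L_p$ norms of Littlewood polynomials. *Proc. Amer. Math. Soc. Ser. B* **1**, 105-120.

Cohen, G. and Conze, J.-P. (2013). The CLT for rotated ergodic sums and related processes. *Discrete Contin. Dyn. Syst.* **33**, 3981-4002.

Comte, F. (2001). Adaptive estimation of the spectrum of a stationary Gaussian sequence. *Bernoulli* **7**, 267-298.

Davis, H. T. and Jones, R. H. (1968). Estimation of the innovation variance of a stationary time series. *J. Amer. Statist. Assoc.* **63**, 141-149.

Dehling, H. and Philipp, W. (1982). Almost sure invariance principles for weakly dependent vector-valued random variables. *Ann. Probab.* **10**, 689-701.

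Faÿ, G., Moulines, E. and Soulier, P. (2002). Nonlinear functionals of the periodogram. *J. Time Ser. Anal.* **23**, 523-553.

Gao, H.-Y. (1997). Choice of thresholds for wavelet shrinkage estimate of the spectrum. *J. Time Ser. Anal.* **18**, 231-251.

Garnett, J. B. (1981). *Bounded Analytic Functions.* Academic Press, New York.

Golubev, G. K., Nussbaum, M. and Zhou, H. H. (2010). Asymptotic equivalence of spectral density estimation and Gaussian white noise. *Ann. Statist.* **38**, 181-214.

Györfi, L., Morvai, G. and Yakowitz, S. J. (1998). Limits to consistent on-line forecasting for ergodic time series. *IEEE Trans. Inform. Theory* **44**, 886-892.

Hannan, E. J. and Nicholls, D. F. (1977). The estimation of the prediction error variance. *J. Amer. Statist. Assoc.* **72**, 834-840.

Helson, H. and Sarason, D. (1967). Past and future. *Math. Scand.* **21**, 5-16.

Liu, W. and Wu, W. B. (2010). Asymptotics of spectral density estimates. *Econometric Theory* **26**, 1218-1245.

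Matheron, G. (1968). Modèle séquentiel de partition aléatoire. Tech. Rept., Centre de Morphologie Mathématique, Fontainebleau.

McLeish, D. L. (1974). Dependent central limit theorems and invariance principles. *Ann. Probab.* **2**, 620-628.

Moulin, P. (1994). Wavelet thresholding techniques for power spectrum estimation. *IEEE Trans. Signal Process.* **42**, 3126-3136.

Peligrad, M. and Wu, W. B. (2010). Central limit theorem for Fourier transforms of stationary processes. *Ann. Probab.* **38**, 2009-2022.

Pensky, M., Vidakovic, B. and De Canditiis, D. (2007). Bayesian decision theoretic scale-adaptive estimation of a log-spectral density. *Statist. Sinica* **17**, 635-666.

Pötscher, B. M. (2002). Lower risk bounds and properties of confidence sets for ill-posed estimation problems with applications to spectral density and persistence estimation, unit roots, and estimation of long memory parameters. *Econometrica* **70**, 1035-1065.

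Ransford, T. (1995). *Potential Theory in the Complex Plane.* Cambridge University Press.

Rosenblatt, M. (1984). Asymptotic normality, strong mixing and spectral density estimates. *Ann. Probab.* **12**, 1167-1180.

Ryabko, D. (2019). *Asymptotic Nonparametric Statistical Analysis of Stationary Time Series.* Springer, Cham.

Wahba, G. (1980). Automatic smoothing of the log periodogram. *J. Amer. Statist. Assoc.* **75**, 122-132.
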